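# Differentiability of Optimal Plans for Concave Dynamic Programs with Finitely Many Shock Values

Claude

*Autonomous unpublished manuscript*

This paper shows that a shock with finite support can smooth the solution of an infinite horizon dynamic program. We consider smooth, strongly concave programs on a compact state space, with interior optimal actions, a growth bound on any exogenous state, and shocks that move the state in all directions within a fixed number of periods. Let $L>1$ bound the expansion of optimal paths over those periods. If the shock takes $N$ equally likely values then, for Lebesgue almost every location of these values, the optimal plan and the value function have at least $(1-o(1))\log N/(2\log L)$ continuous derivatives. Unequal probabilities are also covered. An example shows that the factor $1/2$ cannot be raised and that the exceptional locations can form a dense $G_\delta$ set. The result is applied to one sector growth. *Journal of Economic Literature* Classification Numbers: C61, C63, O41.

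Comparative statics, perturbation methods and polynomial approximation all rest on derivatives of optimal plans. With an infinite horizon, smooth primitives supply few of them. Santos [12] proved that interior plans of strongly concave programs are $C^1$; see also Montrucchio [9] and, for stochastic models, Santos and Vigo-Aguiar [14]. Araujo [1] and Santos [13] showed that higher derivatives can fail to exist. Blume, Easley and O'Hara [4] recovered derivatives of every order by integrating the value function against a smooth shock density, and they identified that density as the crucial hypothesis. The same device underlies recent results such as those of Harder and Peitz [7]. But the programs that are actually solved, whether by quadrature, by simulation or from data, usually have finitely many shock values, and for these the device gives nothing.

Our aim is to determine how much smoothing a discrete shock provides. Fix a program satisfying the concavity, interiority and rank assumptions of Section 1. We show that roughly $L^{2p}$ shock values yield $p$ derivatives, for almost every placement of those values, and that this exponential rate is sharp. The reward function is not perturbed, and the optimal law of motion may be chaotic and noninvertible. The estimates are uniform in $N$. As a result, plans computed from a sample drawn from a suitable density converge together with their derivatives of any given order.

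The nearest analogues that we know concern measures. Solomyak [15] and Peres and Schlag [11] prove regularity of Bernoulli convolutions for almost every parameter, and Bourgain [5] constructs finitely supported matrix walks with smooth stationary densities. In those problems the maps are given. Here they depend on the unknown plan, whose regularity is the point at issue. Our argument borrows the divergence estimate of Malliavin calculus (Meyer's inequality; see [10]) and applies it to the *locations* of the shock values. It also uses the form of inequality introduced by Lasota and Yorke [8].

## 1. OPTIMAL PLANS UNDER FINITE SHOCK LAWS

DEFINITION 1. A *decision model* has the following elements.

(i) The *state* is $s=(x,z)\in S=S_1\times S_2$, with $x$ endogenous and $z$ exogenous. Here $S_1$ is a compact convex set with nonempty interior in a Euclidean space, and $S_2$ is another such set, a flat torus, or a point. Put $k=\dim S$.

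(ii) The *shocks* are i.i.d. and lie in a compact box $\Omega\subset\mathbb R^q$ with nonempty interior.

(iii) The *feasible set* of states and finite dimensional actions is $\Gamma=\{(s,a):b(s,a)\ge0\}$, with $b$ continuous. It is compact, it contains an action for each state, and it is convex in $(x,a)$ for each $z$.

(iv) The *reward* is $U(s,a)$ and the discount factor is $\beta\in(0,1)$.

(v) The *transition equation* $g:\Gamma\times\Omega\to S$ has the form $g(s,a,\omega)=(g^x(a,z,\omega),g^z(z,\omega))$.

Thus the action includes whatever stocks are carried forward. This is a special form of Assumption 8 in [4].

DEFINITION 2. A *finite law* consists of probabilities $\pi_1,\dots,\pi_N>0$ and locations $t=(t_1,\dots,t_N)\in\Omega^N$. Its *effective size* is $|\pi|^{-2}=1/\sum\pi_i^2$, which equals $N$ for equal probabilities.

Given a finite law and a terminal value $V_0(s)$, define
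$$M_n(s,t,a)=U(s,a)+\beta\sum_i\pi_iV_n(g(s,a,t_i),t),\qquad V_{n+1}(s,t)=\max_{a:(s,a)\in\Gamma}M_n(s,t,a).$$
Let $a_n(s,t)$ denote a maximizer.

ASSUMPTION 1. The functions $U,g,V_0$ are $C^\infty$ on neighborhoods of their domains, and $\|D_zg^z\|\le\gamma$ for some $\gamma\ge1$ with $\beta\gamma^2<1$.

If the exogenous state is absent or nonexpanding, every discount factor is allowed.

ASSUMPTION 2. $V_0$ is concave in $x$. For some vector $\lambda\ge0$, the Hessian of $U+\beta\lambda\cdot g^x$ in $(x,a)$ is negative definite on $\Gamma\times\Omega$, and one of the following holds:

(a) $g^x$ is affine in $a$;

(b) the coordinates of $g^x$ have negative semidefinite Hessians in $a$, and $D_xU\ge\lambda$, $D_xV_0\ge\lambda$.

ASSUMPTION 3. For every finite law and all $n$ and $s$, we have $b(s,a_n(s,t))>0$.

Under these assumptions $M_n$ is strongly concave in $a$, uniformly in $n$, and $V_n,a_n$ are $C^\infty$ (Lemma 2.1). By Blackwell [3], $V_n$ converges uniformly at rate $\beta^n$ to the infinite horizon value function $V$. Hence $a_n$ converges uniformly to the unique stationary optimal plan $a$.

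For $h\ge1$, an initial state $s_0$ and arbitrary $\omega_1,\dots,\omega_h\in\Omega$, put
$$s_\nu=g\big(s_{\nu-1},a_{n+h-\nu}(s_{\nu-1},t),\omega_\nu\big),\qquad \nu=1,\dots,h.\tag{1}$$

ASSUMPTION 4. For some $h$, the derivative of $s_h$ with respect to $(\omega_1,\dots,\omega_h)$ has a right inverse whose norm is bounded uniformly in $s_0$, the shocks, $n$ and the finite law.

For $h=1$ this says that $D_\omega g$ is onto, the local version of the invertibility assumed in [4]. Larger $h$ permits fewer shocks than states. For example, let $x,z,\omega$ be scalars with $g=(a,\varrho z+\omega)$. Then the assumption holds with $h=2$ if $|D_za_n|$ is bounded away from zero.

Fix $h$, and fix any $L>1$ which uniformly bounds $\|\partial s_h/\partial s_0\|$. Such a number exists by Lemma 2.1, and the units of the state may be chosen to make it small. Throughout, $K$ and the constants in $O(\cdot)$ depend only on the model, $V_0$, $h$ and $L$. They may change from line to line.

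## 2. DERIVATIVES OF FINITE HORIZON OPTIMAL PLANS

We treat the locations as additional state variables that never move. Write $\xi=(s,t)$ and
$$d(\xi,\xi')=|s-s'|+\max_i|t_i-t_i'|.$$
The first lemma adapts the second order theory of [9, 12] and keeps track of the probabilities. It is proved in the Appendix.

LEMMA 2.1. *Given Assumptions 1 to 3, there is $\alpha\in(0,1]$ such that, for all $n$ and all finite laws:*

(i) *$D_a^2M_n\le-K^{-1}I$, and $V_n,a_n$ are $C^\infty$ on $S\times\Omega^N$.*

(ii) *$D_sV_n$, $D_s^2V_n$ and $D_sa_n$ are $O(1)$. The derivatives $D_{t_l}V_n$, $D_sD_{t_l}V_n$ and $D_{t_l}a_n$ are $O(\pi_l)$. Finally, $D_{t_i}D_{t_l}V_n=O(\pi_l\delta_{il}+\pi_i\pi_l)$.*

(iii) *$D_sa_n$ and $\pi_l^{-1/2}D_{t_l}a_n$ are $\alpha$-Hölder for $d$, with constant $K$.*

A *word* $w\in\{1,\dots,N\}^h$ has probability $\pi_w=\prod_\nu\pi_{w_\nu}$. Let $\Phi_w(s,t)$ be the state $s_h$ in (1) when $s_0=s$ and $\omega_\nu=t_{w_\nu}$, and put $\Psi_w(s,t)=(\Phi_w(s,t),t)$. The corresponding one period maps are written $\Phi_i,\Psi_i$. We suppress their dependence on $n$.

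COROLLARY 2.1. *Given Assumptions 1 to 4, $\Phi_w$ is $K$-Lipschitz for $d$. The matrix $D_s\Phi_w$ has norm at most $L$ and $\alpha$-Hölder constant at most $K$. Both the norm and the $\alpha$-Hölder constant of $D_{t_l}\Phi_w$ are at most*
$$K_0(\mathbf 1_{l\in w}+\sqrt{\pi_l}),$$
*where $K_0$ depends only on the model. If $|\pi|\le 1/K$ and the letters of $w$ are distinct, then $(D_{t_l}\Phi_w)_{l\in w}$ has a right inverse of norm at most $K$.*

*Proof.* The bounds follow from Lemma 2.1 and the chain rule. The last matrix differs by $O(\max_l\pi_l)=O(|\pi|)$ from the one in Assumption 4. Q.E.D.

To measure higher derivatives we make the locations random. Call a probability density $f\in C^1(\mathbb R^q)$ *regular* if it is positive exactly on the interior of $\Omega$ and $\int|D\log f|^rf<\infty$ for all finite $r$. The usual bump densities are regular. Fix one, let the $t_i$ be independent with density $f$, and write $\|\cdot\|_r$ for the resulting $L^r$ norm.

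Fix an integer $P\ge4$. The letter $C$ denotes constants that may also depend on $P$, on $f$ and on an upper bound for $N|\pi|^2$. They never depend on $n$.

Give the variable $s$ the index $0$ and the variable $t_l$ the index $l$. A tensor field $F$ of order $j$ then has blocks $F_I$, $I\in\{0,\dots,N\}^j$. We use $|\cdot|$ for the Euclidean norm of a tensor and $\|\cdot\|$ for the operator norm of a matrix. Define
$$[\![F]\!]_r=\Big(\sum_I\big\|\sup_s|F_I(s,\cdot)|\big\|_r^2\Big)^{1/2}.$$
By Lemma 2.1, $[\![DV_n]\!]_\infty$ and $[\![D^2V_n]\!]_\infty$ are at most $K$.

For $R\in[2P,\infty]$ put $r_2=\infty$ and $r_j=R/(j-2)$ for $j\ge3$. Let $H_{n,2}=1$ and
$$H_{n,j}=1+\max\big\{[\![D^{j'}V_{n'}]\!]_{r_{j'}}^{1/(j'-2)}:3\le j'\le j,\ n'\le n\big\}.$$

LEMMA 2.2. *Given Assumptions 1 to 3, for $3\le j\le P+1$,*
$$D^jV_{n+h}=\beta^h\sum_w\pi_w(D^jV_n\circ\Psi_w)[D\Psi_w,\dots,D\Psi_w]+\mathcal R,\qquad [\![\mathcal R]\!]_{r_j}\le CH_{n+h,j-1}^{j-2}.\tag{2}$$
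*Moreover, for a constant $K_1>1$ depending only on the model,*
$$[\![D^jV_n]\!]_\infty\le CK_1^{(j-2)n}.\tag{3}$$

*Proof.* We use three properties of the norm. First, by the Hölder and Cauchy–Schwarz inequalities, contraction of two tensors satisfies $[\![F\cdot F']\!]_r\le[\![F]\!]_{r'}[\![F']\!]_{r''}$ when $1/r\ge1/r'+1/r''$. Second, composition with $\Psi_i$ does not increase the norm. Third, the norm grows by a factor of at most $K+1$ when we apply, in one slot, the identity on $t$ plus a matrix with $[\![\cdot]\!]_\infty\le K$. The same is true with an extra block for the action.

Let $Y(\xi)=(\xi,a_n(\xi))$, evaluate derivatives of $M_n$ along $Y$, and let $G=-(D_a^2M_n)^{-1}$, extended by zero outside the action block. The first order condition gives
$$D^3V_{n+1}=D^3M_n[DY,DY,DY],\qquad D^2Y=G\,D^3M_n[\cdot,DY,DY].$$
Also $DG=G\,D^3M_n[\cdot,\cdot,DY]\,G$. By induction, $D^jV_{n+1}$ equals $D^jM_n[DY,\dots,DY]$ plus a number of other terms that depends only on $j$. Each of these is a product of factors $D^{j_\nu}M_n$ with
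$$3\le j_\nu<j,\qquad \sum_\nu(j_\nu-2)=j-2.$$
The factors are joined in a tree by copies of $G$, and the remaining slots contain $DY$.

By the chain rule, $[\![D^{j_\nu}M_n]\!]_{r_{j_\nu}}\le CH_{n,j_\nu}^{j_\nu-2}$. Since $\sum1/r_{j_\nu}=1/r_j$, each product has norm at most $CH_{n,j-1}^{j-2}$. In $D^jM_n[DY,\dots,DY]$, the part containing $D^jV_n$ is
$$\beta\sum_i\pi_i(D^jV_n\circ\Psi_i)[D\Psi_i,\dots,D\Psi_i],$$
and the rest obeys the same bound as the products. This is the one period form of (2). Iterating it $h$ times gives (2).

With $R=\infty$ the one period form yields
$$[\![D^jV_{n+1}]\!]_\infty\le K^j[\![D^jV_n]\!]_\infty+CH_{n,j-1}^{j-2}.$$
Induction on $j$ gives (3) with $K_1=2K^3$. Q.E.D.

## 3. DERIVATIVES OF INFINITE HORIZON OPTIMAL PLANS

Formula (2) allows the derivative of order $j$ to grow by a factor of about $L^j$ every $h$ periods. To offset this we need cancellation among the shock values. In the simplest case, an average $N^{-1}\sum_iv'(Ls+t_i)$ is $N^{-1}$ times the divergence in $t$ of the vector field $(v(Ls+t_i))_i$. At a single point, a divergence can exceed the Euclidean norm of the Jacobian by a factor $\sqrt N$. In $L^r$ it cannot. The resulting saving of $N^{-1/2}$ survives when $v$ itself depends on $t$, as a value function does.

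THEOREM 3.1. *Given Assumptions 1 to 4, there is a constant $K_*$ with the following property. Let $p\ge1$ be an integer, and let the probabilities satisfy*
$$\frac1{\sum_i\pi_i^2}\ \ge\ K_*\,p^{20}L^{2p}.\tag{4}$$
*Then, for Lebesgue almost every $t\in\Omega^N$, the value function $V(\cdot,t)$ and the optimal plan $a(\cdot,t)$ belong to $C^p(S)$, and $V_n\to V$, $a_n\to a$ in $C^p(S)$.*

*If the locations are independent with regular density $f$, then $\mathbb E\|V(\cdot,t)\|_{C^{p+2}}\le C$, where $C$ depends on the probabilities only through an upper bound for $N|\pi|^2$.*

For equal probabilities this gives $(\log N-O(\log\log N))/(2\log L)$ derivatives. The proof requires three lemmas.

LEMMA 3.1. *Let $2\le r<\infty$, let $\mathcal H$ be a Euclidean space, and let $Z\in W^{1,r}(\mathbb R^m;\mathcal H\otimes\mathbb R^m)$. Then*
$$\|\operatorname{div}Z\|_{L^r}\le c\,r^2\|DZ\|_{L^r},$$
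*where $c$ is an absolute constant.*

*Proof.* We use the following bound for the Riesz transforms $\mathsf R_1,\dots,\mathsf R_m$; see [2]. For $1<r<\infty$ and an absolute constant $c_0$,
$$\Big\|\Big(\sum_i|\mathsf R_iu|^2\Big)^{1/2}\Big\|_{L^r}\le c_0\max\Big(r,\frac r{r-1}\Big)\|u\|_{L^r}.$$
By duality, $\|\sum_i\mathsf R_iu_i\|_{L^r}\le c_0r\|(\sum_i|u_i|^2)^{1/2}\|_{L^r}$ for $r\ge2$. This extends with the same constant to $u_i$ with values in a Euclidean space. To see this, apply it to their inner products with a standard Gaussian vector, average the $r$th powers, and use Minkowski's inequality. Now apply the extended bound twice to
$$\operatorname{div}Z=-\sum_i\mathsf R_i\sum_l\mathsf R_l\,\partial_lZ_i.$$
Q.E.D.

Let $\sum'$ denote a sum over words with distinct letters, and put $\varpi_w=\pi_w\sum_{l\in w}\pi_l$. Then
$$\sum_{w\ni l}\pi_w\le h\pi_l,\qquad \sum_w\varpi_w\le h|\pi|^2,\qquad 1-{\sum_w}'\pi_w\le h^2|\pi|^2.\tag{5}$$
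From now on $|\pi|$ is small enough for Corollary 2.1 to apply.

The next lemma allows the initial state to depend on the locations. This is needed for iteration, since the state reached after several periods does depend on them. The constants do not involve the size of that dependence.

LEMMA 3.2. *Let $X:\Omega^N\to S$ be $C^1$, and put $X_w(t)=\Phi_w(X(t),t)$. Let $2\le r<\infty$, and let $\chi\in W^{1,r}(\mathbb R^{qN})$ be continuous, nonnegative and zero outside $\Omega^N$. Suppose that, wherever $\chi>0$, the matrices $DX(t)$ and $(D_t\Phi_w)(X(t),t)$ are within $\varepsilon\le1$, in operator norm, of their values at a fixed $t^\circ\in\Omega^N$.*

*Then, for all $C^1$ maps $v_w:S\times\Omega^N\to\mathcal H$ and all vectors $|\sigma_w|\le1$,*
$$\begin{aligned}\Big\|\chi{\sum}'\pi_wD_sv_w\,\sigma_w\Big\|\le{}&Kr^2\Big\|\chi\Big({\sum}'\varpi_w|Dv_w|^2\Big)^{1/2}\Big\|+Kr^2\Big\||D\chi|\Big({\sum}'\varpi_w|v_w|^2\Big)^{1/2}\Big\|\\&+K\Big\|\chi{\sum}'\pi_w\Big(\varepsilon|D_sv_w|+\sum_{l\in w}|D_{t_l}v_w|\Big)\Big\|.\end{aligned}$$
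*Here the norms are those of $L^r(dt)$, and $v_w$ and its partial derivatives are evaluated at $(X_w(t),t)$.*

*Proof.* Put $B_w=(D_t\Phi_w)(X(t^\circ),t^\circ)$. By Corollary 2.1 there is $\zeta_w\in\mathbb R^{qN}$, supported on the blocks $l\in w$, with $B_w\zeta_w=\sigma_w$ and $|\zeta_w|\le K$. For vectors $y_w$ in any Euclidean space, Cauchy–Schwarz and (5) give
$$\Big|{\sum}'\pi_w\,y_w\otimes\zeta_w\Big|^2\le K\sum_l\Big({\sum_{w\ni l}}'\pi_w|y_w|\Big)^2\le K{\sum}'\varpi_w|y_w|^2.\tag{6}$$

Let $E=\ker DX(t^\circ)$, a subspace of codimension at most $k$, and let $\Pi$ be the orthogonal projection onto $E$. Put $u_w(t)=v_w(X_w(t),t)$. For $\tau\in E$ and $\chi(t)>0$,
$$Du_w\,\tau=D_sv_w\big(B_w\tau+O(\varepsilon|\tau|)\big)+D_tv_w\,\tau.$$
Thus the derivative along $E$ satisfies $|D_Eu_w|\le K|Dv_w|$. Taking $\tau=\Pi\zeta_w$ also gives
$$|Du_w\Pi\zeta_w-D_sv_w\sigma_w|\le K\Big(\varepsilon|D_sv_w|+\sum_{l\in w}|D_{t_l}v_w|+|\zeta_w-\Pi\zeta_w|\,|Dv_w|\Big).\tag{7}$$
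For each vector $e$ in an orthonormal basis of $E^\perp$, apply (6) with $y_w=\operatorname{sign}(\zeta_w\cdot e)|Dv_w|$. There are at most $k$ such vectors, so
$${\sum}'\pi_w|\zeta_w-\Pi\zeta_w|\,|Dv_w|\le K\Big({\sum}'\varpi_w|Dv_w|^2\Big)^{1/2}.\tag{8}$$

Finally let $Z=\sum'\pi_w\,u_w\otimes\Pi\zeta_w$. Its divergence along $E$ is $\sum'\pi_wDu_w\Pi\zeta_w$. By (6), wherever $\chi>0$,
$$|Z|^2\le K{\sum}'\varpi_w|v_w|^2,\qquad |D_EZ|^2\le K{\sum}'\varpi_w|Dv_w|^2.$$
Apply Lemma 3.1 to $\chi Z$ on the translates of $E$, and integrate over $E^\perp$. This gives
$$\|\chi\operatorname{div}_EZ\|\le Kr^2\big(\|\chi D_EZ\|+\||D\chi|\,|Z|\|\big).$$
Together with (7) and (8), this proves the lemma. Q.E.D.

We now define the quantity that contracts. Take $P=p+3$ and $R=K_2P^4$, where the model constant $K_2\ge1$ is chosen in the proof of the theorem. Fix $3\le j\le P$ and write $r=r_j$.

Let $\mathcal X_m$ be the set of $C^1$ maps $X:\Omega^N\to S$ that are $\Lambda^m$-Lipschitz and whose derivatives, in Euclidean operator norm, are $\alpha$-Hölder with constant $\Lambda^{2m}$. Both conditions refer to the distance $\max_i|t_i-t_i'|$. Constant maps belong to $\mathcal X_0$. If $X\in\mathcal X_m$, Corollary 2.1 shows that $X_w$ has Lipschitz constant at most $K\Lambda^m$, and that $DX_w$ has Hölder constant at most $K\Lambda^{2m}+K\Lambda^{(1+\alpha)m}$. We may therefore fix a model constant $\Lambda>1$ such that
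$$X\in\mathcal X_m\quad\Longrightarrow\quad X_w\in\mathcal X_{m+1}.$$

It is convenient to rescale $t$. Put $\partial_0=D_s$ and $\partial_l=\kappa D_{t_l}$ for $l\ge1$. In the rescaled coordinates, the operator norms of the blocks of $D\Psi_w$ are bounded by the entries of the matrix $\mathsf A_w$ whose only nonzero entries are
$$(\mathsf A_w)_{00}=L,\qquad(\mathsf A_w)_{0l}=\kappa K_0(\mathbf 1_{l\in w}+\sqrt{\pi_l}),\qquad(\mathsf A_w)_{ll}=1\qquad(l\ge1).$$
Choose $\kappa=1/(KP)\le1$ so that the off-diagonal part has norm at most $\delta=(1-\beta)/(4P)$. Then $\|\mathsf A_w\|\le L(1+\delta)$, and $\mathsf A_w$ without its column $0$ has norm at most $1+\delta$. Note that
$$(1+\delta)^P\le2,\qquad\beta^h(1+\delta)^P\le(1+\beta)/2.$$
Define
$$A_n(m)=\Big(\sum_{I\in\{0,\dots,N\}^j}\ \sup_{X\in\mathcal X_m}\|(\partial_IV_n)(X(t),t)\|_r^2\Big)^{1/2}.$$
Then $A_n(m)\le[\![D^jV_n]\!]_r$. The supremum is taken separately for each $I$. This is what controls the terms $D_{t_l}v_w$ in Lemma 3.2, which are evaluated at different states for different words.

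LEMMA 3.3. *Let $\theta=(3+\beta)/4$. If (4) holds with $K_*$ sufficiently large, given $K_2$, then for all $n$ and $m$,*
$$A_{n+h}(m)\le\theta A_n(m+1)+C\Lambda^{2m/\alpha}H_{n+h,j-1}^{j-2}.$$

*Proof.* Let $y=(y_I)$ be the array of suprema defining $A_n(m+1)$, so that $|y|=A_n(m+1)$. Take $X\in\mathcal X_m$. Let $T(t)$ be the sum over words in (2), without the factor $\beta^h$, written in rescaled coordinates and evaluated at $(X(t),t)$. The remainder $\mathcal R$ already has the required bound. We bound each $\|T_I\|_r$ by a number independent of $X$, and then take the Euclidean norm of these numbers.

*Step 1: blocks needing no cancellation.* Since $X_w\in\mathcal X_{m+1}$,
$$\|T_I\|_r\le\sum_w\pi_w(y\,\mathsf A_w^{\otimes j})_I.$$
The blocks with no index $0$ therefore contribute at most $(1+\delta)^j|y|$. In the other blocks, the words with a repeated letter contribute at most $2h^2|\pi|^2L^j|y|$, by (5).

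Let $T'$ be the sum over words with distinct letters. By symmetry of the tensor, it remains to bound the blocks $T'_{(0,J)}$, $J\in\{0,\dots,N\}^{j-1}$, and to multiply the result by $\sqrt j$.

*Step 2: localization.* Let $\varphi$ be the standard bump density on the unit ball of $\mathbb R^q$, and put $\varphi_\rho=\rho^{-q}\varphi(\cdot/\rho)$. For $c\in\mathbb R^{qN}$ define
$$\chi_c(t)=\prod_i\big(f(t_i)\varphi_\rho(t_i-c_i)\big)^{1/r}.$$
Regularity of $f$ implies $\chi_c\in W^{1,r}$. The measure $\chi_c(t)^r\,dt\,dc$ is a probability measure under which $t$ has its given law. Also $|D\chi_c|\le\chi_c\,\Xi$, where
$$\Xi^2=\sum_i|D\log f(t_i)+D\log\varphi_\rho(t_i-c_i)|^2.$$
For $\rho\le1$, the $L^R$ norm of $\Xi$ under this measure is at most $C\sqrt N/\rho$.

Put $\varepsilon=\varepsilon_0P^{-2}L^{-P}$, with $\varepsilon_0$ a small model constant. For each $c$ with $\chi_c\not\equiv0$, choose $t^\circ$ with $\chi_c(t^\circ)>0$. Take $\rho=C^{-1}\Lambda^{-2m/\alpha}$ with $C$ large. By Corollary 2.1 and the definition of $\mathcal X_m$, the hypotheses of Lemma 3.2 then hold for $\chi_c$. Moreover, wherever $\chi_c>0$, each block of $D\Psi_w(X(t),t)$ differs from its value at $t^\circ$ by at most $\varepsilon$ times the corresponding entry of $\mathsf A_w$.

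*Step 3: cancellation.* Fix $J$ and a coordinate vector $e\in\mathbb R^k$. A superscript $\circ$ denotes evaluation at $(X(t^\circ),t^\circ)$. Put
$$v_w(s,t)=\big(D^{j-1}V_n(s,t)[D\Psi_w^\circ,\dots,D\Psi_w^\circ]\big)_J,\qquad\sigma_w=L^{-1}D_s\Phi_w^\circ\,e,$$
with the block taken in rescaled coordinates. At $(X_w(t),t)$ we have $|v_w|\le F_w$ and $|\partial_lv_w|\le F_{wl}$, where
$$F_w=\sum_I(\mathsf A_w^{\otimes(j-1)})_{IJ}\,|\partial_IV_n|(X_w,t),\qquad F_{wl}=\sum_I(\mathsf A_w^{\otimes(j-1)})_{IJ}\,|\partial_l\partial_IV_n|(X_w,t).$$
These functions do not depend on $c$ or $t^\circ$. Freezing the $j$ matrices one at a time gives, wherever $\chi_c>0$,
$$\Big|T'_{(0,J)}e-L{\sum}'\pi_wD_sv_w\sigma_w\Big|\le j\varepsilon L{\sum}'\pi_wF_{w0}.$$

Apply Lemma 3.2, substitute the bounds $F_w$ and $F_{wl}$, and take the $L^r(dc)$ norm. Use Minkowski's inequality in all terms. In the term containing $D\chi_c$, also use Hölder's inequality with $1/r=1/R+1/r_{j-1}$. After summing over $e$ we obtain
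$$\begin{aligned}\|T'_{(0,J)}\|_r\le{}&KL\Big[\frac{r^2}\kappa\Big(\sum_w\varpi_w\sum_{l=0}^N\|F_{wl}\|_r^2\Big)^{1/2}+\frac1\kappa\sum_w\pi_w\sum_{l\in w}\|F_{wl}\|_r+j\varepsilon\sum_w\pi_w\|F_{w0}\|_r\Big]\\&+\frac{C\sqrt N}\rho\Big(\sum_w\varpi_w\|F_w\|_{r_{j-1}}^2\Big)^{1/2}.\end{aligned}\tag{9}$$

*Step 4: summation over $J$.* We have
$$\|F_{wl}\|_r\le\sum_I(\mathsf A_w^{\otimes(j-1)})_{IJ}\,y_{(l,I)}.$$
These bounds are independent of $X$. Their Euclidean norm in $J$ is at most $2L^{j-1}\bar y_l$, where $\bar y_l^2=\sum_Iy_{(l,I)}^2$, so that $\sum_l\bar y_l^2=|y|^2$. In the same way, the numbers $\|F_w\|_{r_{j-1}}$ have bounds independent of $X$ whose Euclidean norm is at most
$$2L^{j-1}[\![D^{j-1}V_n]\!]_{r_{j-1}}\le CH_{n,j-1}^{j-2}.$$
By (5),
$$\sum_w\pi_w\sum_{l\in w}\bar y_l\le h\sum_{l\ge1}\pi_l\bar y_l\le h|\pi|\,|y|.$$
Hence the Euclidean norm in $J$ of the bounds obtained from (9) is at most
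$$KL^j\big(r^2\kappa^{-1}|\pi|+j\varepsilon\big)|y|+C\rho^{-1}\sqrt N|\pi|\,H_{n,j-1}^{j-2}.$$

Combine this with Step 1, and use $r\le K_2P^4$ and $\kappa^{-1}=KP$. The coefficient of $|y|$ in the bound for $A_{n+h}(m)$ is at most
$$\frac{1+\beta}2+KK_2^2P^{10}L^P|\pi|+K\varepsilon_0.$$
This is at most $\theta$ when $\varepsilon_0$ is small and $K_*$ is large. Q.E.D.

*Proof of Theorem 3.1.* Lemma 3.3 controls derivatives at a given state. We next pass to their supremum over states, at the cost of a small exponential factor.

Take a net in $S$ of mesh $K_1^{-(j-1)n}$ with at most $KK_1^{k(j-1)n}$ points. Bound the maximum of each block of $D^jV_n$ over the net by its $\ell^r$ norm over the net. Between points of the net, use (3) for order $j+1$. This gives
$$[\![D^jV_n]\!]_r\le Ce^{\eta n}A_n(0)+C,\qquad\eta=\frac{kP(j-2)\log K_1}R.$$
Iterating Lemma 3.3 $m$ times, where $hm\le n$, we find
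$$[\![D^jV_n]\!]_r\le Ce^{\eta n}\Big(\theta^m[\![D^jV_{n-hm}]\!]_r+\Lambda^{2m/\alpha}H_{n,j-1}^{j-2}\Big).\tag{10}$$

Choose $m=\lceil2\eta n/\log(1/\theta)\rceil$. If $K_2$ is large, there is $n_0\le C$ such that $hm\le n$ and $Ce^{\eta n}\theta^m\le1/2$ for $n\ge n_0$. For $n<n_0$ use (3). Now take the maximum over horizons up to $n$, and absorb the first term on the right of (10). The result is
$$\max_{n'\le n}[\![D^jV_{n'}]\!]_r\le Ce^{K\eta n}H_{n,j-1}^{j-2},\qquad\text{so}\qquad H_{n,j}\le Ce^{KPn/R}H_{n,j-1}.$$
Here $K$ does not depend on $K_2$, because $\theta,\Lambda,\alpha$ and $K_1$ do not.

Multiplying over $j=3,\dots,P$ gives $H_{n,P}\le Ce^{KP^2n/R}$. Therefore
$$\mathbb E\|V_n(\cdot,t)\|_{C^P}\le Ce^{KP^3n/R}\le C\beta^{-n/(2P)},$$
provided that $K_2$ is large enough. Fix such a $K_2$, and then fix $K_*$ as in Lemma 3.3.

We have $\|V_{n+1}-V_n\|_{C^0}\le K\beta^n$. The interpolation inequality $\|u\|_{C^{P-1}}\le C\|u\|_{C^0}^{1/P}\|u\|_{C^P}^{1-1/P}$ on $S$ now yields
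$$\mathbb E\|V_{n+1}-V_n\|_{C^{P-1}}\le C\beta^{n/(2P)}.$$
This is summable. Thus $V_n\to V$ in $C^{p+2}(S)$ almost surely, and $\mathbb E\|V\|_{C^{p+2}}\le C$. Since $f>0$ on the interior of $\Omega$, convergence holds for Lebesgue almost every $t$.

For such $t$, differentiate the equation $D_aM_n=0$ and use Lemma 2.1(i). This bounds $a_n$ in $C^{p+1}(S)$, uniformly in $n$. As $a_n\to a$ uniformly, $a_n\to a$ in $C^p(S)$. Q.E.D.

For programs solved with a sample in place of the true shock law, Chen, Isik and Milz [6] establish limit theorems for the value function in the uniform norm. Under our stronger assumptions, the uniformity in Theorem 3.1 gives convergence of comparative statics of every order.

COROLLARY 3.1. *Given Assumptions 1 to 4, let $V^*,a^*$ solve the program whose shock has a regular density $f$. Let $V^{(N)},a^{(N)}$ solve the program for the empirical law of $N$ independent draws from $f$. Then $V^*,a^*$ are $C^\infty$, and for every $p$ and every $\epsilon>0$,*
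$$N^{1/2-\epsilon}\big(\|V^{(N)}-V^*\|_{C^p}+\|a^{(N)}-a^*\|_{C^p}\big)\to0\quad\text{in probability}.$$

*Proof.* Here $N|\pi|^2=1$. By the theorem and the first order condition, each $C^p$ norm of $V^{(N)}$ and $a^{(N)}$ is bounded in probability as $N\to\infty$.

The empirical law minus the true law is an average of independent, centered, bounded elements of the dual of the Hilbert space $W^{q,2}(\Omega)$. Its norm there is thus of order $N^{-1/2}$ in probability. Test it against $V^{(N)}(g(s,a,\cdot))$. This shows that $V^{(N)}$ solves the true Bellman equation with a uniform error of that order. By contraction, $\|V^{(N)}-V^*\|_{C^0}$ has the same order.

The Arzelà–Ascoli theorem now shows that $V^*$ is $C^\infty$, and interpolation with a high norm gives the assertion for $V^{(N)}$. The maximands then converge in $C^2$ at the stated rate. Strong concavity gives this rate for the plans in $C^0$, and the same compactness and interpolation argument applies to them. Q.E.D.

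## 4. TWO EXAMPLES

Consider first one sector growth, the application in [4], with a multiplicative shock. Output is $x$, investment is $a$, the reward is $u(x-a)$, and next period's output is $\omega F(a)$, where $\omega\in[\omega_-,\omega_+]\subset(0,\infty)$.

ASSUMPTION I. The functions $u,F$ are $C^\infty$ on $(0,\infty)$, with $u',F'>0$ and $u'',F''<0$. Also $F(0+)=0$, $u'(0+)=F'(0+)=\infty$, $F'(\infty)=0$, and relative risk aversion is bounded.

For small $\underline a>0$ put $x_0=\omega_-F(\underline a)/2$, so that $\underline a\le x_0/2$. Take $x_1$ large, with $\omega_+F(x_1)\le x_1$. Let $S=[x_0,x_1]$ and $V_0=u$, and impose $\underline a\le a\le x-\underline c$, where $0<\underline c<x_0/2$. Next period's output lies in $[2x_0,x_1]$. Assumptions 1, 2(b) and 4 hold with $\lambda=u'(x_1)$ and $h=1$.

To verify interiority, suppose that $V_n$ is smooth and concave, with $V_n'\ge u'$. At $a=\underline a$,
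$$D_aM_n\ge-u'(x_0/2)+\beta\omega_-F'(\underline a)\,u'(\omega_+F(\underline a)).$$
The two arguments of $u'$ have a fixed ratio, so bounded relative risk aversion makes this positive for small $\underline a$.

The oscillation of $V_n$ is at most $B=(u(x_1)-u(x_0/2))/(1-\beta)$. Hence $V_n'\le B/x_0$ on $[2x_0,x_1]$. At $a=x-\underline c$ we therefore have
$$D_aM_n\le-u'(\underline c)+\beta\omega_+F'(\underline a)B/x_0,$$
which is negative for small $\underline c$. Thus $a_n$ is interior and $V_{n+1}'(x)=u'(x-a_n)\ge u'(x)$, completing the induction.

The limiting plan satisfies the Euler equation and keeps output and consumption in compact subsets of $(0,\infty)$. It is therefore optimal without the added bounds as well. So under Assumption I, for any discount factor and any probabilities satisfying (4), optimal investment is $C^p$ on $S$ for almost every list of productivity levels.

The second example shows that Theorem 3.1 is sharp. Let $x\in[-4,4]$, $z\in\mathbb R/2\pi\mathbb Z$, $|a|\le3$, $\omega=(\omega^1,\omega^2)\in[-1,1]^2$ and $\beta=1/5$. Put
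$$U=x\cos z-\tfrac94x^2-\tfrac12(a-x)^2,\qquad g=(a+\omega^2,\ 2z+\omega^1),\qquad V_0=-\tfrac52x^2.$$
This describes a firm with adjustment costs whose profitability follows an expanding law of motion.

THEOREM 4.1. *This model satisfies Assumptions 1 to 4 with $h=1$ and, in suitable units, with any $L>2$. Let the shock take $N$ equally likely values.*

(i) *There are numbers $p_N=(\frac12+o(1))\log_2N$ such that, for almost every $t$, the optimal plan is $C^p$ for every integer $p<p_N$ and is not $C^p$ for any integer $p>p_N$.*

(ii) *For every odd $N$, the optimal plan fails to be $C^4$ for all $t$ in a dense $G_\delta$ subset of $\Omega^N$.*

*Proof.* Assumptions 1, 2(a) and 4 are immediate. For any finite law put $\bar\omega=\sum_l\pi_lt_l^2$ and $\mathsf P\psi(z)=\sum_l\pi_l\psi(2z+t_l^1)$, where superscripts denote coordinates. Induction gives $V_n=-\frac52x^2+x\psi_n(z)$ plus a function of $z$, with $\psi_0=0$ and
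$$a_n=\frac x2+\frac{\mathsf P\psi_n}{10}-\frac{\bar\omega}2,\qquad\psi_{n+1}=\cos z+\frac{\mathsf P\psi_n}{10}-\frac{\bar\omega}2.$$
Hence $|\psi_n|\le2$, $|\psi_n'|\le5/4$ and $|a_n|<3$, which verifies Assumption 3. The Jacobian of the law of motion is triangular, with diagonal $(1/2,2)$ and a bounded off-diagonal entry. Rescaling $x$ brings its norm arbitrarily close to 2.

For equal probabilities, passing to the limit gives
$$a=\frac x2+\text{const}+\operatorname{Re}\sum_{n\ge1}c_ne^{\mathrm i2^nz},\qquad c_n=10^{-n}\prod_{m=0}^{n-1}\Big(\frac1N\sum_{l=1}^Ne^{\mathrm i2^mt_l^1}\Big).$$
This function is $C^p$ if $\sum2^{np}|c_n|<\infty$. It is not $C^p$ if $2^{np}|c_n|$ is unbounded.

(i) Let $W_N$ be a sum of $N$ independent uniform points on the unit circle, and put $m_N=\mathbb E\log_2|W_N|$. Jensen's formula in the last summand gives $m_N=\mathbb E\log_2\max(1,|W_{N-1}|)$. In particular, $\log|W_N|$ is integrable. The central limit theorem then gives $m_N\ge(\frac12-o(1))\log_2N$, while $\mathbb E|W_N|^2=N$ gives $m_N\le\frac12\log_2N$.

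Doubling is ergodic on the $N$-torus. By Birkhoff's theorem, for almost every $t$,
$$-\frac1n\log_2|c_n|\to p_N:=\log_2(10N)-m_N.$$
This proves (i).

(ii) The set where $\sup_n16^n|c_n|=\infty$ is a $G_\delta$ set. Suppose that every $t_l^1/2\pi$ is a dyadic rational. Then all but finitely many of the averages in the product equal one. None of them vanishes. Indeed, a vanishing sum of roots of unity whose orders are powers of 2 splits into opposite pairs, and $N$ is odd. Thus $16^n|c_n|\to\infty$ at a dense set of locations. Q.E.D.

So neither the exponent $2p$ in (4) nor the exclusion of a null set can be improved upon for this class of models. Particular models may of course be smoother. Theorem 3.1 also does not decide whether any prescribed set of quadrature nodes is exceptional.

## APPENDIX

*Proof of Lemma 2.1.* Below, expectations refer to a finite horizon optimal path, with $t$ fixed and shock indices drawn independently from $\pi$. The model constant $\vartheta<1$ may be increased from line to line.

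*Step 1: the endogenous state.* Suppose that $V_n$ is smooth and concave in $x$, and that $D_xV_n\ge\lambda$ in case (b). By Assumption 2, there is a model constant $c>0$ such that
$$D^2_{(x,a)}M_n[(\sigma,e),(\sigma,e)]\le-c(|\sigma|^2+|e|^2)+\beta\sum_i\pi_iD_x^2V_n[D_ag^xe,D_ag^xe].\tag{11}$$
So the maximizer is unique and $V_{n+1}$ is concave in $x$. Interiority and the Implicit Function Theorem make $a_n$ and $V_{n+1}$ smooth. The envelope identity $D_xV_{n+1}=D_xU(s,a_n)$ completes the induction and bounds $D_xV_n$. This proves (i).

For every direction $v$ in the variables $(s,t)$,
$$D^2V_{n+1}[v,v]=\max_eD^2M_n[(v,e),(v,e)],\tag{12}$$
and the maximum is attained at $e=Da_nv$. Put $Q_n[\sigma]=-D_x^2V_n[\sigma,\sigma]$. Taking $e=0$ shows that $Q_n[\sigma]\le K|\sigma|^2$. From (11) and (12),
$$Q_{n+1}[\sigma]\ge c(|\sigma|^2+|D_xa_n\sigma|^2)+\beta\sum_i\pi_i(Q_n\circ\Psi_i)[D_x\Phi_i^x\sigma].$$
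Thus $D_xa_n$ is bounded, $Q_n[\sigma]\ge c|\sigma|^2$ for $n\ge1$, and the last term is at most $(1-c/K)Q_{n+1}[\sigma]$. Iterate, using the bound on $D_xa_0$ in the terminal period. This gives
$$\beta^m\mathbb E\|\partial x_m/\partial x_0\|^2\le K\vartheta^m.\tag{13}$$

*Step 2: the exogenous state.* Differentiate the envelope identity for $D_zV_{n+1}$ with respect to $x$:
$$D_xD_zV_{n+1}=\beta\sum_i\pi_i(D_xD_zV_n\circ\Psi_i)[D_x\Phi_i^x,D_zg^z]+O(1).$$
By (13), iteration bounds this by $K\sum_m(\vartheta\beta\gamma^2)^{m/2}<\infty$. Hence $D_aD_zM_n$ and $D_za_n$ are bounded.

A unit variation of $z_0$ changes $z_m$ by at most $\gamma^m$, and so adds a variation $O(\gamma^m)$ to $x_{m+1}$. Apply (13) conditionally to each added variation, and use Minkowski's inequality. Since $\beta\gamma^2<1$, we obtain
$$\beta^m\mathbb E\|\partial s_m/\partial s_0\|^2\le K\vartheta^m.\tag{14}$$

*Step 3: proof of (ii).* Consider a recursion
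$$\Theta_{n+1}=\beta\sum_i\pi_i\,\Theta_n\circ\Psi_i+O(\epsilon),\qquad\Theta_0=O(\epsilon),$$
in which $D_s\Phi_i$ may be applied in at most two slots of $\Theta_n$. By (14), its solution is $O(\epsilon)$. The differentiated Bellman equation has this form for $D_sV_n$, with $\epsilon=1$. Then (12) has this form for $D_s^2V_n$. Next,
$$D_{t_l}V_{n+1}=\beta\sum_i\pi_i\,D_{t_l}V_n\circ\Psi_i+\beta\pi_l(D_sV_n\circ\Psi_l)\,D_\omega g(s,a_n,t_l).\tag{15}$$
This identity and its derivative in $s$ show that $D_{t_l}V_n$ and $D_sD_{t_l}V_n$ are $O(\pi_l)$. The formula
$$Da_n=-(D_a^2M_n)^{-1}D_aD_\xi M_n\tag{16}$$
then gives $D_{t_l}a_n=O(\pi_l)$, and so $D_{t_l}\Phi_i=O(\delta_{il}+\pi_l)$. Differentiating (15) in $t_{l'}$ gives a recursion of the same form with $\epsilon=\pi_l\delta_{ll'}+\pi_l\pi_{l'}$. This proves (ii).

*Step 4: proof of (iii).* Give $v=(\sigma,\tau)$ the norm $|v|_*=|\sigma|+\max_i|\tau_i|$. By (ii), $D^2V_n$ and $D\Psi_i$ are bounded in this norm, and $a_n$ and $D_sV_n$ are $K$-Lipschitz for $d$.

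Let $v_m=(\sigma_m,\tau)$ be the image of $v$ after $m$ periods, where $|v|_*\le1$. Then $\sigma_{m+1}=D_s\Phi_i\,\sigma_m+O(1)$. As in Step 2, (14) implies $\beta^m\mathbb E|v_m|_*^2\le K\vartheta^m$.

Put $\Delta_n(\xi,\xi',v)=(D^2V_n(\xi)-D^2V_n(\xi'))[v,v]$. In (12) at $\xi'$, use the vector $e$ that is optimal at $\xi$. This gives
$$\Delta_{n+1}(\xi,\xi',v)\le\beta\sum_i\pi_i\Delta_n\big(\Psi_i\xi,\Psi_i\xi',D\Psi_i(\xi)v\big)+K\,d(\xi,\xi')|v|_*^2.$$
Iterate $\min(m,n)$ times, and recall that $D^2V_0$ is Lipschitz. For $|v|_*\le1$ and every $m\ge1$,
$$\Delta_n(\xi,\xi',v)\le K\vartheta^m+K^md(\xi,\xi').$$
Choose $m$ with $K^m$ comparable to $d(\xi,\xi')^{-1/2}$, and then exchange $\xi$ and $\xi'$. It follows that $D_s^2V_n$ and $D_sD_{t_l}V_n$ are Hölder with constant $K$ and some exponent $2\alpha\in(0,1]$.

By (16), the same holds for $D_sa_n$ and $D_{t_l}a_n$. In view of (ii), the increments of $D_{t_l}a_n$ are therefore at most
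$$K\min(\pi_l,d^{2\alpha})\le K\sqrt{\pi_l}\,d^\alpha.$$
Q.E.D.
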